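# Optimal Convergence Rates for Weighted Particle Filters over a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted particle filter chooses its $N$ particles without looking at the data and never resamples. With independent, equally weighted particles its error is at best of order $N^{-1/2}$. We determine how far this can be improved. The setting is a Markov signal observed over a fixed time interval through a bounded scalar sensor in white noise, and the criterion is the root-mean-square error of the Bayes factor under the reference measure. If the sensor process has diffusive increments, then $N$ suitably dependent copies of the signal, with equal weights, achieve error $O(N^{-1+\varepsilon})$. If arbitrary particle paths and signed weights are allowed, then the optimal error is $N^{-3/2+o(1)}$. This holds for every smooth uniformly elliptic diffusion model, in any dimension, and for every jump process with bounded, time-Lipschitz rates, provided the sensor process is not constant in time. Negative weights cannot be avoided in general: for a time-inhomogeneous two-state signal, the optimal error with non-negative weights is $N^{-1+o(1)}$. Finally, for a Brownian signal with a linear sensor, the exponents $1$ and $3/2$ remain attainable in a range where the classical weighted filter has infinite variance.

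*Key words:* Unnormalized Filter, Weighted Particle Filter, Bayes Factor, Wiener Chaos, Kernel Quadrature, Lower Bounds

*2020 MSC:* primary 60G35; secondary 65C35, 65D32

## 1 Introduction

The task in nonlinear filtering is to infer a hidden signal from noisy measurements. Here, the signal $\{X_t,\ 0\le t\le 1\}$ is a Markov process, not necessarily time-homogeneous, with càdlàg paths in a Polish space $E$, initial law $\pi_0$ and transition operators $K_{u,t}$. Under the real probability $P$ one observes
$$Y_t=\int_0^tS_u\,du+V_t,\qquad S_t=h(X_t),$$
where $h:E\to\mathbb R$ is measurable and $V$ is an independent Brownian motion. Any other finite horizon reduces to this one by scaling.

Under the reference probability $Q$, the process $Y$ is a Brownian motion independent of $X$. For $s\in\mathbb H=L^2[0,1]$ put
$$L_t(s)=\exp\Big(\int_0^ts_u\,dY_u-\frac12\int_0^ts_u^2\,du\Big),\qquad L=L_1 .$$
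The unnormalized filter of Zakai [18] is $\sigma_t(f)=E^Q[L_t(S)f(X_t)\mid\mathcal F^Y_t]$. Its mass $\sigma_t(1)$ is the Bayes factor of the model against pure noise, and $\pi_t(f)=\sigma_t(f)/\sigma_t(1)$ is the filter. The weighted particle filter of Kurtz and Xiong [13] is
$$\sigma^N_t(f)=\frac1N\sum_{k=1}^NL_t(h(X^k))\,f(X^k_t), \tag{1}$$
where $X^1,\dots,X^N$ are independent copies of the signal. Its attraction is that the particles can be prepared before any data arrive and never communicate afterwards.

Kouritzin [12] analyzed (1) in discrete time. He expressed its mean-square error under $Q$ through an observation co-variability function, obtained the rate $N^{-1/2}$, and gave an example in which the error is infinite for every $N$. Known improvements usually change the nature of the method. Branching [6], cubature [7] and sequential quasi-Monte Carlo [10] filters select particles in response to the data. Quantization filters [15] pass weight between grid points, at a rate that deteriorates with the dimension. Lototsky, Mikulevicius and Rozovskii [14] separate data from model by truncating a Wiener chaos expansion.

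We ask instead what the weighted method itself can achieve. For $\nu=\sum_{k\le N}w_k\delta_{s^k}$, with sensor paths $s^k\in\mathbb H$ and real weights $w_k$, let
$$e(\nu)=\Big(E^Q\Big|\sigma_1(1)-\sum_{k=1}^Nw_kL(s^k)\Big|^2\Big)^{1/2}. \tag{2}$$
Let $e_N$ be the infimum of $e(\nu)$ over all such $\nu$, and let $e_N^+$ be the infimum over those with $w_k\ge0$. These numbers also bound from below the errors of the corresponding random systems that are independent of $Y$. We work in continuous time because, with a fixed number of observations, (2) is a finite-dimensional problem with an analytic integrand, whose asymptotics hide the cost of frequent sampling.

The results use three conditions stated in Section 2. Condition (A) says that $h$ is bounded and $S$ has diffusive increments, (B) that bridge means of $S$ are smooth in time, and (C) that $S$ has a non-zero martingale part.

- Under (A), the estimator (1) has error $O(N^{-1+\varepsilon})$ if the copies $X^k$ are suitably coupled (Theorem 4).
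- Under (A), (B) and (C), one has $cN^{-3/2}\le e_N\le C_\varepsilon N^{-3/2+\varepsilon}$ (Theorems 6 and 7). The lower bound holds for each such model. The upper bound uses the same paths for all models with a common constant in (A) and (B).
- There is a time-inhomogeneous two-state model satisfying all three conditions with $e^+_N=N^{-1+o(1)}$ (Theorem 8 and Example 3). Thus $1$ is the best exponent that non-negative weights can guarantee.

Example 4 treats the continuous-time version of the failure example in [12]. Throughout, $N$ counts particles rather than arithmetic operations. Constants may depend on the model, including its horizon and dimension.

Problem (2) is one of kernel quadrature, where the role of spectral decay is well known [2]. Lemma 3 is an elementary form of kernel thinning [4], [8], proved by the rounding method of Beck and Fiala [3]. We use Alpert's multiwavelets [1], and we pass from $\ell^p$ bounds to $N$-term approximation as in Cohen, DeVore and Schwab [5]. For a Gaussian sensor process the problem has tensor-product form, a situation studied by Gnewuch, Hinrichs, Ritter and Rüßmann [11]. Nonlinear models have no such form, and Theorem 2 supplies the replacement. The lower bounds build on the rank argument for cubature formulae [17] and on Roth's empty boxes [16].

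## 2 Notation and Expansion of the Unnormalized Filter

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\mathbb H$ and its tensor powers, and $\|\cdot\|$ for the norm of $\mathcal H=L^2(\mathcal F_1^Y,Q)$. The bounded measurable functions $B(E)$ carry the norm $|\cdot|_\infty$, and operators on them carry the norm $\|\cdot\|_{op}$. We also let $h$ denote multiplication by $h$. The symbol $\mathbb E$ integrates over the signal and the particles but not over $Y$, so $\sigma_1(f)=\mathbb E[f(X_1)L(S)]$. Positive constants $c,C$ never depend on $N$.

**Definition 1** *Let $\kappa\ge1$. We consider the following conditions.*

**(A)** *$|h|_\infty\le\kappa$ and $\mathbb E[(h(X_t)-h(X_u))^2\mid X_u=x]\le\kappa(t-u)$ for all $x$ and $u<t$.*

**(B)** *For each $I=[a,b]\subset[0,1]$ there is an operator-valued polynomial $B_I$ of degree at most two with*
$$\|K_{a,t}\,h\,K_{t,b}-B_I(t)\|_{op}\le\kappa(b-a)^{3/2}\quad\text{for all }t\in I.$$

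**(C)** *$S_t=S_0+\int_0^tb_u\,du+M_t$, where $b$ is a bounded measurable process and $M$ is a càdlàg martingale that is not identically zero.*

**Example 1** Let $h$ be bounded, and let $X$ be a pure jump process whose generators satisfy $\|G_t\|_{op}\le C$ and $\|G_t-G_u\|_{op}\le C|t-u|$. A jump occurs in $[u,t]$ with probability $O(t-u)$, which gives (A). In operator norm,
$$K_{a,t}hK_{t,b}=h+(t-a)G_ah+(b-t)hG_a+O((b-a)^2),$$
which gives (B). By Dynkin's formula, (C) holds unless $S$ is almost surely constant in time.

**Example 2** Let $X$ be a time-homogeneous, uniformly elliptic diffusion on $\mathbb R^D$ with generator $G$ and semigroup $K_t$. Suppose that $h$ and the coefficients are bounded, with bounded derivatives of all orders. Then (A) is immediate, and Itô's formula gives (C) when $h$ is not constant.

To check (B), let $\tau=b-a$. For $f\in C_b^\infty$,
$$\frac{d^3}{dt^3}K_thK_{\tau-t}f=K_t\mathsf DK_{\tau-t}f,\qquad \mathsf D=[G,[G,[G,h]]].$$
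The commutator $\mathsf D$ is a differential operator of order at most three with $C_b^\infty$ coefficients. For $t\le1$, the transition density obeys the classical bounds
$$|\partial_x^\alpha\partial_y^\beta p_t(x,y)|\le Ct^{-(D+|\alpha|+|\beta|)/2}e^{-c|x-y|^2/t}$$
(see [9, Chapter 9]). Hence $|\mathsf DK_tf|_\infty$ and, after integration by parts, $|K_t\mathsf Df|_\infty$ are at most $Ct^{-3/2}|f|_\infty$.

One of $t$ and $\tau-t$ is at least $\tau/2$, so the third derivative above is at most $C\tau^{-3/2}|f|_\infty$. Quadratic interpolation at $t=0,\tau/2,\tau$ therefore has error at most $C\tau^{3/2}|f|_\infty$. This error is given by a signed kernel, so the bound extends to all $f\in B(E)$. This proves (B).

Next we recall the Hermite expansion. Given orthonormal $\varphi_1,\varphi_2,\ldots\in\mathbb H$ and a finitely supported multi-index $\alpha$, we call
$$Z_\alpha=\frac1{\sqrt{\alpha!}}\prod_i\mathrm{He}_{\alpha_i}\Big(\int_0^1\varphi_i\,dY\Big)$$
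a *Hermite monomial* of degree $|\alpha|$. Here $\mathrm{He}_n$ is the monic Hermite polynomial for the standard normal law. If the $\varphi_i$ span $\mathcal V$, these monomials form an orthonormal basis of $\mathcal H(\mathcal V)$, the space of square-integrable functions of the variables $\int\varphi\,dY$, $\varphi\in\mathcal V$. By the Cameron–Martin formula,
$$p_{Z_\alpha}(s):=E^Q[Z_\alpha L(s)]=\frac1{\sqrt{\alpha!}}\prod_i\langle s,\varphi_i\rangle^{\alpha_i}. \tag{3}$$

The path version of the co-variability function of [12] is $E^Q[L(s)L(s')]=e^{\langle s,s'\rangle}$. Whenever $\sigma_1(1)\in\mathcal H$ and $|S|$ has all moments, Parseval's identity and (3) give
$$e(\nu)^2=\sum_{j\ge0}\frac1{j!}\Big|\sum_kw_k(s^k)^{\otimes j}-\mathbb ES^{\otimes j}\Big|^2. \tag{4}$$

Our first lemma measures the regularity of sensor paths. Let $\psi_1,\psi_2,\dots$ be the Haar basis in its usual order, and put $|s|_\theta^2=\sum_j(j+1)^\theta\langle s,\psi_j\rangle^2$.

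**Lemma 1** *Under (A), $\mathbb E\exp(q|S|_\theta^2)<\infty$ for all $q>0$ and $\theta\in(0,1)$.*

**Proof.** Let $\tau=2^{-\ell-1}$. By Cauchy–Schwarz, the squares of the $2^\ell$ Haar coefficients of level $\ell$ sum to at most $\tau U_\ell/2$, where
$$U_\ell=\frac1\tau\int_0^\tau\sum_{i=0}^{2^\ell-1}\big(S_{u+(2i+1)\tau}-S_{u+2i\tau}\big)^2du .$$
Each squared increment $\xi$ here is at most $4\kappa^2$ and has conditional mean at most $\kappa\tau$ given the past. So $e^{q\xi}$ has conditional mean at most $1+C_q\tau$. Successive conditioning and Jensen's inequality give $\mathbb Ee^{qU_\ell}\le e^{C_q}$ for all $\ell$ and $q$. Since
$$|S|_\theta^2\le2\kappa^2+\sum_{\ell\ge0}2^{-(1-\theta)\ell}U_\ell,$$
a second use of Jensen's inequality completes the proof. □

We now construct a basis of $\mathcal H$, independent of the model, in which the unnormalized filter is sparse. For a dyadic interval $I$ with halves $I_-,I_+$, let $\mathcal P_I\subset\mathbb H$ consist of the polynomials of degree at most two on $I$, extended by zero. Let $\mathcal W_I$ be the orthogonal complement of $\mathcal P_I$ in $\mathcal P_{I_-}\oplus\mathcal P_{I_+}$. Fix orthonormal bases of these three-dimensional spaces.

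Let $\mathcal U_I$ be the set of Hermite monomials in the basis of $\mathcal P_I$. Let $\mathcal D_I$ be the set of those in the basis of $\mathcal P_I\oplus\mathcal W_I$ that have positive degree in the $\mathcal W_I$ variables. Put $\mathcal R_I^n=\emptyset$ when $I$ has length $2^{-n}$, and for longer dyadic intervals put
$$\mathcal R^n_I=\mathcal D_I\ \cup\ \mathcal U_{I_-}\mathcal R^n_{I_+}\ \cup\ \mathcal R^n_{I_-}\mathcal U_{I_+}\ \cup\ \mathcal R^n_{I_-}\mathcal R^n_{I_+}. \tag{5}$$
Juxtaposition denotes the set of pairwise products. These products are again Hermite monomials, because the factors live on disjoint intervals. The sets $\mathcal R^n_I$ increase with $n$. Let $\mathcal B=\mathcal U_{[0,1]}\cup\bigcup_n\mathcal R^n_{[0,1]}$.

**Theorem 2** *The set $\mathcal B$ is an orthonormal basis of $\mathcal H$. For each $\kappa$ there are numbers $c(Z)\ge0$ with*
$$\sum_{Z\in\mathcal B}A^{\deg Z}c(Z)^p<\infty\quad\text{for all }A\ge1\text{ and }p\in(\tfrac12,1], \tag{6}$$
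*and with the following property. Every model satisfying (A) and (B) with constant $\kappa$ has an expansion*
$$\sigma_1(f)=\sum_{Z\in\mathcal B}\eta_Z(f)\,Z,\qquad f\in B(E),$$
*where the $\eta_Z$ are signed measures with $\|\eta_Z\|_{TV}\le c(Z)$.*

**Proof.** Let $\mathcal P_I^n$ be the sum of the spaces $\mathcal P_J$ over dyadic $J\subset I$ of length $2^{-n}$. We claim that $\mathcal U_I\cup\mathcal R_I^n$ is an orthonormal basis of $\mathcal H(\mathcal P_I^n)$. This is clear when $I$ has length $2^{-n}$. If it holds for $I_-$ and $I_+$, then the pairwise products of their bases form an orthonormal basis of $\mathcal H(\mathcal P^n_I)$. Definition (5) merely replaces the block $\mathcal U_{I_-}\mathcal U_{I_+}$ by $\mathcal U_I\cup\mathcal D_I$, which is another orthonormal basis of the same space. This proves the claim. Piecewise polynomials are dense in $\mathbb H$, so $\mathcal B$ is an orthonormal basis of $\mathcal H$.

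For a monomial $Z$ built from functions supported in $I=[a,b]$, define the signed kernel
$$T_I(Z)f(x)=\mathbb E[f(X_b)\,p_Z(S)\mid X_a=x].$$
Let $c_I(Z)$ be the supremum of $\|T_I(Z)\|_{op}$ over all models satisfying (A) and (B) with constant $\kappa$. By (3), the stated expansion holds with $\eta_Z=\pi_0T_{[0,1]}(Z)$ and $c=c_{[0,1]}$. If $Z_\pm$ live on $I_\pm$, the Markov property gives $T_I(Z_-Z_+)=T_{I_-}(Z_-)T_{I_+}(Z_+)$. Hence
$$c_I(Z_-Z_+)\le c_{I_-}(Z_-)\,c_{I_+}(Z_+). \tag{7}$$

Fix $A$ and $p$. Let $\tau=b-a$ and $\Sigma_I(\mathcal C)=\sum_{Z\in\mathcal C}A^{\deg Z}c_I(Z)^p$. A unit vector $\varphi$ supported in $I$ has $|\langle S,\varphi\rangle|\le\kappa\sqrt\tau$, so
$$\Sigma_I(\mathcal U_I)\le\Big(\sum_{j\ge0}\frac{A^j(\kappa\sqrt\tau)^{jp}}{(j!)^{p/2}}\Big)^3\le1+C\tau^{p/2}. \tag{8}$$

Now let $Z_\alpha\in\mathcal D_I$ have degree $d$. We can write
$$\sqrt{\alpha!}\,p_{Z_\alpha}(S)=\langle S,w\rangle\prod_{i=1}^{d-1}\langle S,\varphi_i\rangle,$$
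with unit vectors $w\in\mathcal W_I$ and $\varphi_i$ supported in $I$, repetitions allowed. Condition on $X_a=x$ and put $\Delta=(S-h(x))1_I$. Then $\mathbb E|\Delta|^2\le\kappa\tau^2$ by (A). Also $|\langle S,w\rangle|\le|\Delta|$, since $w$ is orthogonal to constants.

Replace $S$ by $h(x)1_I$ in the last $d-1$ factors, one at a time. This changes the whole product by at most $(d-1)\kappa^{d-2}|\Delta|^2$. The new factors depend only on $x$, and their product is at most $\kappa^{d-1}$ in absolute value. Since $w\perp\mathcal P_I$, condition (B) bounds what remains:
$$\big|\mathbb E[f(X_b)\langle S,w\rangle\mid X_a=x]\big|=\Big|\int_Iw(t)\,\big(K_{a,t}hK_{t,b}-B_I(t)\big)f(x)\,dt\Big|\le\kappa\tau^2|f|_\infty .$$
Thus $c_I(Z_\alpha)\le d\kappa^d\tau^2/\sqrt{\alpha!}$. Summing over the six-dimensional multi-index $\alpha$ gives
$$\Sigma_I(\mathcal D_I)\le C\tau^{2p}. \tag{9}$$

Fix $n$, and let $\rho_\ell$ be the maximum of $\Sigma_I(\mathcal R_I^n)$ over dyadic $I$ of length $2^{-\ell}$. Then $\rho_n=0$. By (5) and (7)–(9), there is $C_1$ independent of $n$ such that
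$$\rho_\ell\le C_14^{-p\ell}+2(1+C_12^{-p\ell/2})\rho_{\ell+1}+\rho_{\ell+1}^2,\qquad \ell<n. \tag{10}$$
Because $p>\frac12$, we have $\vartheta:=2\cdot4^{-p}<1$. Put $C_2=2C_1/(1-\vartheta)$, so that $C_1+\vartheta C_2<C_2$. If $\rho_{\ell+1}\le C_24^{-p(\ell+1)}$, then (10) gives
$$\rho_\ell\le4^{-p\ell}\big(C_1+\vartheta C_2+O(2^{-p\ell/2})\big).$$
The right side is at most $C_24^{-p\ell}$ for $\ell\ge\ell_0$, where $\ell_0$ does not depend on $n$. Downward induction bounds $\rho_{\ell_0}$, and $\ell_0$ further uses of (10) bound $\rho_0$, uniformly in $n\ge\ell_0$. Letting $n\to\infty$ proves (6). □

## 3 Faster Weighted Particle Systems

We first keep the estimator (1) and change only the joint law of its particles. The next lemma selects a balanced subsample from a larger independent pool.

**Lemma 3** *Let $\Xi$ be a random element of a Polish space, and let $\Phi$ be a measurable map into a separable Hilbert space with $\mathbb E\|\Phi(\Xi)\|^2<\infty$. There are $\Xi^1,\dots,\Xi^N$, each distributed as $\Xi$, with the following property. For any orthonormal basis $(\phi_r)_{r\ge1}$, any $\gamma\in(0,1)$ and any $q\ge1$,*
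$$\mathbb E\Big\|\frac1N\sum_{k=1}^N\Phi(\Xi^k)-\mathbb E\Phi(\Xi)\Big\|^2\le C_\gamma N^{-1-\gamma+2/q}\,(\mathbb E\beta(\Xi)^q)^{1/q},$$
*where $\beta(\xi)=\sum_rr^\gamma\langle\Phi(\xi),\phi_r\rangle^2$.*

**Proof.** Draw $M$ independent copies of $\Xi$, where $N^2\le M\le2N^2$ and $M/N$ is a power of two. The pool average of $\Phi$ has mean-square error at most $\mathbb E\beta(\Xi)/N^2$. The largest value $\beta^*$ of $\beta$ in the pool satisfies $\mathbb E\beta^*\le(M\,\mathbb E\beta(\Xi)^q)^{1/q}$.

We halve the pool repeatedly. Suppose $\xi_1,\dots,\xi_{2a}$ remain, and put $v_i=\Phi(\xi_{2i-1})-\Phi(\xi_{2i})$. Starting from $x=0$, we move $x\in[-1,1]^a$ to a vector of signs as follows.

Suppose $b\ge1$ coordinates of $x$ lie in $(-1,1)$, and let $\mathsf G$ be the Gram matrix of the corresponding $v_i$. The first $\lfloor b/4\rfloor$ basis vectors contribute a matrix of rank at most $b/4$ to $\mathsf G$. The others contribute a positive semidefinite matrix of trace at most $4b\beta^*(b/4)^{-\gamma}$. By Weyl's inequality, the $(\lfloor b/2\rfloor+1)$-th largest eigenvalue of $\mathsf G$ is at most $64\beta^*b^{-\gamma}$.

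Allow these $b$ coordinates to move within $[-1,1]^b$, orthogonally to the leading $\lfloor b/2\rfloor$ eigenvectors of $\mathsf G$. Move to an extreme point of the resulting polytope. At most $\lfloor b/2\rfloor$ coordinates then remain in $(-1,1)$. The displacement has squared length at most $4b$, so $\sum x_iv_i$ changes in norm by at most $16\sqrt{\beta^*}\,b^{(1-\gamma)/2}$. Repeating this step, we reach signs $x_i$ with
$$\Big\|\sum_ix_iv_i\Big\|\le C_\gamma\sqrt{\beta^*}\,a^{(1-\gamma)/2}.$$

Multiply all the $x_i$ by one independent fair sign. Keep $\xi_{2i-1}$ if $x_i=1$, and keep $\xi_{2i}$ otherwise. The average of $\Phi$ changes by $\frac1{2a}\sum x_iv_i$. Summing over $a=N,2N,\dots,M/2$, the total change is at most $C_\gamma\sqrt{\beta^*}N^{-(1+\gamma)/2}$. This gives the estimate.

Given the pool, each member survives with probability $N/M$. If the survivors are listed in uniformly random order, each therefore has the law of $\Xi$. The construction uses only Gram matrices, so it does not depend on the basis, $\gamma$ or $q$. □

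**Theorem 4** *Suppose (A) holds for $h$, and also with a given function $f$ in place of $h$. For each $N$ there are processes $X^1,\dots,X^N$, jointly independent of $(X,Y)$ and each distributed as $X$, for which (1) satisfies*
$$E^Q\Big[\sup_{t\le1}|\sigma_t^N(1)-\sigma_t(1)|^2+\int_0^1|\sigma^N_t(f)-\sigma_t(f)|^2dt\Big]\le C_\varepsilon N^{-2+\varepsilon} \tag{11}$$
*for every $\varepsilon>0$. Moreover, $\pi_t^N=\sigma_t^N/\sigma_t^N(1)$ satisfies*
$$E^P\int_0^1|\pi^N_t(f)-\pi_t(f)|\,dt\le C_\varepsilon N^{-1+\varepsilon}. \tag{12}$$

**Proof.** Apply Lemma 3 to the signal path, with
$$\Phi(X)=(1,f(X_\cdot))\otimes L(S)\in(\mathbb R\oplus\mathbb H)\otimes\mathcal H .$$
Let $\psi_0$ be the unit vector of $\mathbb R$. Use the basis $\psi_j\otimes Z_\alpha$, $j\ge0$, where the $Z_\alpha$ are built on the Haar basis. Give this vector the weight $\omega=(j+1)\prod_{i\ge1}(i+1)^{\alpha_i}$. For $\theta\in(0,1)$,
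$$\sum_{j,\alpha}\omega^{-1/\theta}=\sum_{j\ge0}(j+1)^{-1/\theta}\prod_{i\ge1}\big(1-(i+1)^{-1/\theta}\big)^{-1}<\infty .$$
If the basis is ordered by increasing weight, its $r$-th vector therefore has $r^{\theta^2}\le C\omega^\theta$. With $\gamma=\theta^2$, formula (3) yields
$$\beta(X)\le C\big(1+|f(X_\cdot)|_\theta^2\big)\exp(|S|^2_\theta).$$
This has all moments by Lemma 1. Taking $\theta$ near $1$ and $q$ large, the particle average of $\Phi$ has mean-square error $O(N^{-2+\varepsilon})$.

Identify $\mathbb H\otimes\mathcal H$ with $L^2([0,1];\mathcal H)$, and recall that $L_t(s)=E^Q[L(s)\mid\mathcal F_t^Y]$. Given the particles, the two errors in (11) are conditional expectations of the two components of the error in $\Phi$. Doob's and Jensen's inequalities now give (11).

The density of $P$ with respect to $Q$ on $\mathcal F_t^Y$ is $\sigma_t(1)$, and
$$\sigma_t(1)\,|\pi_t^N(f)-\pi_t(f)|\le|\sigma^N_t(f)-\sigma_t(f)|+|f|_\infty|\sigma_t^N(1)-\sigma_t(1)|.$$
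Hence (12) follows from (11). □

**Remark 1** The estimator $\sigma^N_t$ remains unbiased for every bounded test function. Its particles are selected in advance from at most $2N^2$ simulated paths, by linear algebra on the kernel $(1+\langle f(X),f(X')\rangle)e^{\langle S,S'\rangle}$. Finitely many test functions can be treated together by adding components to $\Phi$.

To go beyond the exponent $1$, we turn the expansion of Theorem 2 into particles. The next lemma does so without making the weights large.

**Lemma 5** *Let $Z$ be a Hermite monomial of degree $d$, let $J\ge\max(d,1)$ be an integer, and let $A\ge1$. There are at most $2^d(J+1)$ paths $s^k$, and real numbers $b_k$, such that*
$$\sum_k|b_k|\le W:=2(J+1)A^d\exp\Big(\frac{e^6J}{2A^2}\Big),\qquad\Big\|Z-\sum_kb_kL(s^k)\Big\|\le We^{-J}.$$

**Proof.** If $d=0$, then $Z=L(0)$. So let $Z=Z_\alpha$ with $d\ge1$. Write $L^{(j)}(s)$ for the part of $L(s)$ of degree $j$. It is homogeneous of degree $j$ in $s$ and has norm $|s|^j/\sqrt{j!}$.

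Given $\epsilon\in\{\pm1\}^d$, split its entries into groups of sizes $\alpha_i$, omitting indices with $\alpha_i=0$. Let $z_i$ be the sum of the $i$-th group, and put $v_\epsilon=\sum_iz_i\varphi_i/\sqrt{\alpha_i}$. Then $|v_\epsilon|^2\le d$.

When $|\alpha'|=d$, the average of $\epsilon_1\cdots\epsilon_d\prod z_i^{\alpha_i'}$ over $\epsilon$ is $\alpha!$ if $\alpha'=\alpha$, and is zero otherwise. So (3) gives the polarization formula
$$Z=\Big(\prod_i\frac{\alpha_i^{\alpha_i}}{\alpha_i!}\Big)^{1/2}2^{-d}\sum_\epsilon\epsilon_1\cdots\epsilon_d\,L^{(d)}(v_\epsilon). \tag{13}$$
The first factor is at most $e^{d/2}$.

Let $\zeta_0,\dots,\zeta_J$ be the zeros of the Chebyshev polynomial $\mathsf T_{J+1}$. Choose $a_i$ with $\sum_ia_i\zeta_i^j=1_{\{j=d\}}$ for $0\le j\le J$. Then $\sum|a_i|$ is the largest coefficient of $z^d$ among real polynomials of degree at most $J$ that are bounded by one at the nodes. Such a polynomial has Chebyshev coefficients bounded by two, and $|\mathsf T_j(z)|\le e^{j|z|}$ for complex $z$. Cauchy's estimate on $|z|=d/J$ gives
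$$\sum_i|a_i|\le2(J+1)(eJ/d)^d .$$

Put $R=e^{-3/2}\sqrt J$. In (13), replace $L^{(d)}(v_\epsilon)$ by
$$(\sqrt d/R)^d\sum_ia_i\,L\big(R\zeta_iv_\epsilon/\sqrt d\big).$$
The two expressions agree in all degrees up to $J$. Each new path has norm at most $R$. The part of its likelihood above degree $J$ therefore has squared norm at most $\sum_{j>J}R^{2j}/j!\le e^{-2J}$. The absolute values of the resulting coefficients sum to at most $2(J+1)(e^6J/d)^{d/2}$. This is at most $W$, because $(y/d)^d\le e^y$ for $y\ge0$. □

**Theorem 6** *Fix $\kappa\ge1$ and $\varepsilon>0$. For each $N$ there are deterministic, piecewise quadratic paths $s^1,\dots,s^N$ with the following property. For every model satisfying (A) and (B) with constant $\kappa$, there are deterministic signed measures $\eta_1,\dots,\eta_N$ on $E$ such that $\sum_k\|\eta_k\|_{TV}\le CN^\varepsilon$ and*
$$\Big\|\sigma_1(f)-\sum_{k=1}^N\eta_k(f)L(s^k)\Big\|\le C|f|_\infty N^{-3/2+\varepsilon}\quad\text{for all }f\in B(E).$$
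*Here $C$ depends only on $\kappa$ and $\varepsilon$. In particular, $e_N\le CN^{-3/2+\varepsilon}$.*

**Proof.** We may assume that $N$ is large. Choose $p\in(\frac12,1]$ with $1/p>2-\varepsilon$, and $A\ge1$ with $2e^6/A^2<\varepsilon$. For small $\delta>0$, retain the monomials in Theorem 2 that have $c(Z)>\delta$. By (6),
$$\sum_{c(Z)>\delta}2^{\deg Z}\le C\delta^{-p},\qquad\sum_{c(Z)\le\delta}c(Z)^2\le C\delta^{2-p}. \tag{14}$$
The first bound shows that every retained degree is at most $J=\lceil2\log(1/\delta)\rceil$.

Apply Lemma 5 to each retained monomial. This uses at most $C\delta^{-p}(J+1)$ paths, none of which depends on the model. Their number is at most $N$ if $\delta^{-p}=cN/\log N$ with $c$ small. In that case $J\le4\log N+1$. By (6) with exponent one, the total variations of the resulting measures sum to at most
$$2(J+1)\exp\Big(\frac{e^6J}{2A^2}\Big)\sum_ZA^{\deg Z}c(Z)\le CN^\varepsilon .$$
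By orthonormality, (14) and Lemma 5, the error is at most $C|f|_\infty(\delta^{1-p/2}+N^\varepsilon\delta^2)$. The choices of $p$ and $\delta$ give the result. □

**Remark 2** The same $N$ likelihoods thus give the Bayes factors of all models in the class, and only the weights $\eta_k(1)$ change. By Doob's inequality, the bound for $f=1$ holds uniformly over $t\le1$. The paths $s^k$ are synthetic and need not take values in $h(E)$. If only $r$ test functions are of interest, each $\eta_k$ can be replaced by $r$ signed point masses with the same integrals.

## 4 Weighted Particle Filter Limits and Failure

We first show that no choice of paths and weights improves the exponent in Theorem 6.

**Theorem 7** *Under (A) and (C), $e_N\ge cN^{-3/2}$ for all $N$.*

**Proof.** Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the operator $\mathbb ES^{\otimes2}$ on $\mathbb H$. The operator $\sum_kw_k(s^k)^{\otimes2}$ has rank at most $N$. The term $j=2$ of (4) and the Eckart–Young theorem therefore give
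$$e_N^2\ge\frac12\sum_{j>N}\gamma_j^2\ge\frac N2\gamma_{2N}^2. \tag{15}$$
It remains to show that $\gamma_{2N}\ge cN^{-2}$.

Divide $[0,1]$ into $m$ equal cells, and let $\Psi_i$ be the symmetric tent of height one on the $i$-th cell. For $z\in\mathbb R^m$ put $\Psi=\sum z_i\Psi_i$. Then $|\Psi'|^2=4m|z|^2$, and
$$-\langle S,\Psi'\rangle=\int_0^1\Psi\,dM+\int_0^1\Psi_tb_t\,dt .$$

The function $v(t)=\mathbb EM_t^2$ is Lipschitz by (A), and $v(1)>0$. The martingale term has second moment $\sum z_i^2v_i$, where $v_i=\int\Psi_i^2\,dv\le C/m$. As $m\to\infty$, the function $\sum_i\Psi_i^2$ converges weakly to $1/3$, so $\sum_i v_i\to v(1)/3$. Hence there is $c_0>0$ such that, for large $m$, at least $c_0m$ of the $v_i$ exceed $c_0/m$.

The second moment of the drift term is a quadratic form in $z$ of trace at most $C/m$. It has at most $C'$ eigenvalues above $c_0/(4m)$, with $C'$ independent of $m$. By the triangle inequality in $L^2$, there is therefore a subspace of dimension at least $c_0m-C'$ on which
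$$\mathbb E\langle S,\Psi'\rangle^2\ge\frac{c_0}{4m}|z|^2=\frac{c_0}{16m^2}|\Psi'|^2 .$$
Take $m$ to be a large multiple of $N$ and apply the min-max principle. □

Non-negative weights meet a stronger obstruction. They force the particles to respect polynomial identities satisfied by the signal, and $N$ such particles leave most configurations of jump times uncovered.

**Theorem 8** *Let $h$ be bounded, and let $J_1,\dots,J_k\subset[0,1]$ be disjoint intervals of positive length. Suppose that:*

*(i) almost surely, $S$ is constant on each $J_j$ apart from at most one jump, which has size $+1$;*

*(ii) for some $c>0$ and all subintervals $B_j\subset J_j$, the probability that $S$ jumps in every $B_j$ is at least $c\prod_j\mathrm{length}(B_j)$.*

*Then there is $c'>0$ such that $e_N^+\ge c'N^{-1-8/k}$ for all $N$.*

**Proof.** Constants may depend on $k$. Let $\nu$ be non-negative with at most $N$ atoms, and write $\delta=e(\nu)$. We may assume that $\delta\le1$.

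For a polynomial $F(s)=\sum_{j\le d}\langle F_j,s^{\otimes j}\rangle$, let $|F|_*$ be the infimum of $\sum_j|F_j|$ over such representations. This norm is submultiplicative, and (4) implies
$$|\nu(F)-\mathbb EF(S)|\le\sqrt{d!}\,|F|_*\,\delta. \tag{16}$$

Let $m$ be the least integer with $m^k\ge2\cdot3^kN$. Divide each $J_j$ into equal cells numbered $0,\dots,m$. For $1\le i\le m$, let $\Delta_{j,i}(s)$ be the mean of $s$ over cell $i$ minus its mean over cell $i-1$. Regarding these linear functionals as elements of $\mathbb H$, we have
$$\Big|\sum_iz_i\Delta_{j,i}\Big|^2\le Cm\sum_iz_i^2. \tag{17}$$
For fixed $j$, the numbers $\Delta_{j,i}(S)$ are non-negative, sum to at most one, and vanish except at two adjacent indices at most. Also $\Delta_{j,i}(S)\ge\frac12$ if the jump is within half a cell of the boundary between cells $i-1$ and $i$.

For each atom $s$ of $\nu$, choose $i_j(s)$ to maximize $|\Delta_{j,i}(s)|$. Call $(i_1,\dots,i_k)\in\{1,\dots,m\}^k$ *vacant* if no atom has $|i_j-i_j(s)|\le1$ for all $j$. At least $m^k/2$ tuples are vacant. Define
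$$F=\sum_{\text{vacant}}\ \prod_{j=1}^k\Delta_{j,i_j},\qquad\Theta=\sum_{j=1}^k\sum_{|i-i'|\ge2}\Delta_{j,i}^2\Delta_{j,i'}^2,\qquad\Omega=\prod_{j=1}^k\Big(1+\sum_i\Delta_{j,i}^2\Big).$$
The hypotheses give $\mathbb EF(S)\ge c$, while $\Theta(S)=0$ and $\Omega(S)\le2^k$ almost surely. Taking tensor products in (17) gives
$$|F|_*\le Cm^k\le CN,\qquad|\Theta|_*\le Cm^4,\qquad|\Omega|_*\le Cm^{3k/2}\le CN^{3/2}.$$
Thus (16) yields
$$\begin{gathered}\nu(F)\ge c-CN\delta,\qquad\nu(1)\le2,\qquad\nu(\Theta)\le Cm^4\delta,\\ \nu(\Omega)\le C(1+N^{3/2}\delta),\qquad\nu\big(\Theta\,(N+F^2/N)\big)\le Cm^4N\delta .\end{gathered} \tag{18}$$

We next bound $F$ at an atom $s$. Put $D_j=\max_i|\Delta_{j,i}(s)|$. If $|i-i_j(s)|\ge2$, then $\Delta_{j,i}^4\le\Delta_{j,i}^2D_j^2\le\Theta$. Every vacant tuple contains such an index, so
$$|F|\le\sum_{j=1}^km\Theta^{1/4}\prod_{l\ne j}\big(3D_l+m\Theta^{1/4}\big).$$
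When $m^4\Theta\le1$, this is at most $Cm\Theta^{1/4}\Omega^{1/2}$. When $m^4\Theta>1$, we use $|F|\le N+F^2/N$. Hence, at every atom,
$$|F|\le Cm\,\Theta^{1/4}\Omega^{1/2}+m^4\Theta\,(N+F^2/N).$$

Since $\nu\ge0$, we may integrate this inequality. Hölder's inequality gives $\nu(\Theta^{1/4}\Omega^{1/2})\le\nu(\Theta)^{1/4}\nu(\Omega)^{1/2}\nu(1)^{1/4}$. Combining these facts with (18), we obtain
$$c\le C\big(m^2\delta^{1/4}+m^2(N\delta)^{3/4}+m^8N\delta\big).$$
One of the three terms is therefore bounded below by a positive constant. In each case $\delta\ge c\,m^{-8}N^{-1}$. Since $m\le CN^{1/k}$, the theorem follows. □

**Example 3** Let $E=\{0,1\}$, $h(x)=x$ and $X_0=0$. Put $r(t)=t^2\sin(\pi/t)$, with $r(0)=0$. Let $X$ jump up at rate $\max(r(t),0)$ and down at rate $\max(-r(t),0)$. The rates are Lipschitz, so (A), (B) and (C) hold by Example 1.

For any $k$, choose closed intervals $J_j\subset(\frac1{2j+1},\frac1{2j})$, $j\le k$. On these the upward rate is bounded below and the downward rate is zero. Between any two of them, the signal has a positive chance of returning to $0$. So Theorem 8 applies for every $k$. Together with Theorems 4, 6 and 7, it gives
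$$\lim_{N\to\infty}\frac{\log e_N^+}{\log N}=-1,\qquad\lim_{N\to\infty}\frac{\log e_N}{\log N}=-\frac32 .$$
In this model, the equally weighted copies of Theorem 4 attain the best exponent among all non-negative systems. Negative weights gain a further factor $N^{1/2+o(1)}$.

**Remark 3** We have not determined the exponent of $e_N^+$ for every individual model. For the diffusions of Example 2 with non-constant $h$, our results place $e_N^+$ between $cN^{-3/2}$ and $C_\varepsilon N^{-1+\varepsilon}$.

We close with the continuous-time version of the failure example in [12], where the sensor is unbounded.

**Example 4** Let $X$ be a standard Brownian motion, and let $h(x)=ax$ with $\pi/\sqrt8\le a<\pi/2$. The Karhunen–Loève expansion is $S=\sum_j\sqrt{\gamma_j}\,\xi_j\varphi_j$, where the $\xi_j$ are independent standard normal variables and $\gamma_j=a^2\pi^{-2}(j-\frac12)^{-2}$. Since $\frac12\le\gamma_1<1$,
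$$\|\sigma_1(1)\|^2=\prod_j(1-\gamma_j^2)^{-1/2}<\infty,\qquad E^Q[L(S)^2]=\mathbb Ee^{|S|^2}=\infty .$$
So (1) has infinite mean-square error for every $N$.

Bounded unbiased resampling does not repair this. Suppose that, at each of $n$ fixed times, every particle is replaced by at most $b$ offspring at the same site. Suppose the offspring weights are non-negative and their sum has conditional mean equal to the parent's weight $W$. By the Cauchy–Schwarz and Jensen inequalities, the sum of their squares has conditional mean at least $W^2/b$.

Put $g_t(x)=\mathbb E[\exp(\int_t^1S_u^2\,du)\mid X_t=x]$. The quantity $E^Q\sum_k(W_t^k)^2g_t(X_t^k)$ is constant between resampling times, and it falls by at most a factor $b$ at each of them. The final total mass therefore has second moment at least $N^{-1}b^{-n}\mathbb Ee^{|S|^2}=\infty$.

Nevertheless, $e_N^+\le C_\varepsilon N^{-1+\varepsilon}$. To see this, fix $r$, let $S'=\sum_{j>r}\sqrt{\gamma_j}\,\xi_j\varphi_j$, and write $\sigma_1(1)$ as a product of $Q$-independent factors:
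$$\sigma_1(1)=\mathbb EL(S')\prod_{j\le r}\mathbb EL(\sqrt{\gamma_j}\,\xi_j\varphi_j).$$
For $j\le r$, replace the law of $\xi_j$ by the $l$-point Gauss–Hermite rule. This rule is positive and symmetric, is exact below degree $2l$, and never overestimates an even moment. By (4), its squared error is at most $\sum_{i\ge l}\gamma_j^{2i}$. This is $O(N^{-4})$ for a suitable $l=O(\log N)$.

Given $\theta<1$ and $q\ge1$, we have
$$\mathbb E\exp\Big(q\sum_{j>r}(j+1)^\theta\gamma_j\xi_j^2\Big)<\infty$$
once $r$ is large. The proof of Theorem 4, with $\Phi=L(S')$ and the basis $(\varphi_j)$, then approximates $\mathbb EL(S')$ to within $O(N^{-1+\varepsilon})$ by $N$ equally weighted paths. Likelihoods of orthogonal paths multiply, and so do the norms of independent factors. The product rule is thus a non-negative system with $O(N\log^rN)$ paths and error $O(N^{-1+\varepsilon})$. Since $\varepsilon$ is arbitrary, the claim follows.

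Similarly, the Hermite coefficients of $\mathbb EL(S')$ vanish unless every $\alpha_j$ is even, and they are bounded by $\prod_{j>r}\gamma_j^{\alpha_j/2}$. For given $A$ and $p>\frac12$, they satisfy the summability in (6) once $r$ is large. The proof of Theorem 6, the same product rule and the bound (15) then give $e_N=N^{-3/2+o(1)}$. Thus the infinite variance in this example can be removed, and the Monte Carlo rate exceeded, with particles chosen entirely before the observations.
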